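# The Frank-Wolfe Flow Zig-Zags at Order 3/2

Claude

*Autonomous unpublished manuscript*

## Abstract

Zig-zagging in the Frank-Wolfe method has been attributed to discretization of an underlying flow. We ask how much of it remains when the discretization error is zero. Sampled with spacing $\Delta$, the exact flow has zig-zag energy $O(\Delta^{3/2})$ over every compact convex set, for strongly convex objectives with Lipschitz Hessian. This bound is attained by $\ell_1$-constrained least squares with only $O(\log(1/\Delta))$ variables. The same exponent limits higher-order discretization. The best approximation of the flow by $N$ polynomial pieces of any fixed degree has worst-case error $\Theta(N^{-3/2})$. Under the Strong Exponential Time Hypothesis, no scheme with polynomial cost per step and a polynomial error constant has order above $3/2$, even if it sees all the data and only has to compute the endpoint.

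## 1 INTRODUCTION

The Frank-Wolfe method minimizes a convex function $f$ over a compact convex set $\mathcal D$ by moving toward points returned by a linear minimization oracle (LMO):

$$
\mathbf s_k\in \mathrm{LMO}(\mathbf x_k):=\operatorname*{argmin}_{s\in\mathcal D}\langle\nabla f(\mathbf x_k),s\rangle,\qquad \mathbf x_{k+1}=\mathbf x_k+\gamma_k(\mathbf s_k-\mathbf x_k). \tag{FW}
$$

It is the explicit Euler discretization of

$$
s(t)\in\mathrm{LMO}(x(t)),\qquad \dot x(t)=\gamma(t)(s(t)-x(t)). \tag{FWFlow}
$$

**Zig-zagging and discretization.** Chen and Sun (2023) argue that the zig-zags of (FW) come from discretization and are absent from (FWFlow). They introduce a *zig-zag energy*, observe that it shrinks in proportion to the Euler step $\Delta$, and use Runge-Kutta schemes and LMO averaging to smooth the trajectory.

**The flow itself.** Their measurement can also be applied to the exact flow. What is the zig-zag energy of (FWFlow), and does it limit what a better discretization can achieve?

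**Contributions.** The exponent $3/2$ appears in both answers.

- The worst-case zig-zag energy of the flow is $\Theta(\Delta^{3/2})$. Logarithmically many atoms suffice to attain it, and that many are necessary.
- The worst-case error of the best $N$-piece approximation of the flow is $\Theta(N^{-3/2})$. Linear pieces attain this rate, and no higher fixed degree improves it.
- Under the Strong Exponential Time Hypothesis (SETH), computing one point of the flow to accuracy $\varepsilon$ requires time $\varepsilon^{-2/3+o(1)}$, up to factors polynomial in the input size. In particular, no scheme is uniformly of second order.

### 1.1 Related works

**Continuous-time optimization.** The flow appears in Jaćimović and Geary (1999), and Hough (2026) uses it to study monotone variational inequalities. Langlois et al. (2026) solve linear and quadratic programs by integrating differential inclusions exactly. The negative result of Chen and Sun concerns the optimization error of explicit Runge-Kutta schemes. Ours concern distance to the flow, and also cover implicit, adaptive and event-locating schemes.

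**Nonsmooth gradient flows.** For quadratic $f$, the flow is a rescaled convex gradient flow (Brézis, 1973). Implicit Euler has order one for such flows (Rulla, 1996; Nochetto et al., 2000). Savaré (1996) proved time regularity of order $3/2$, in a mean-square sense, for evolution inequalities. Our upper bounds rest on an estimate of that kind, extended here to non-quadratic Frank-Wolfe flows. The lower bounds are our main contribution. A single corner already saturates the mean-square estimate, but it contributes only $O(\Delta^2)$ zig-zag energy and is harmless to a scheme that locates it.

**Exponentially long paths.** Following Klee and Minty (1972), exponential numbers of segments were established for the gravitational method (Morin et al., 2001) and the Lasso path (Mairal and Yu, 2012). A segment count does not bound approximation error, because the segments may be arbitrarily small. We obtain exponentially many zig-zags of the largest possible order of amplitude. The repeated folding in our construction is a known device (Ben-Tal and Nemirovski, 2001; Yarotsky, 2017).

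**Hardness of trajectories.** Hard computations have been embedded in the simplex method (Disser and Skutella, 2015; Fearnley and Savani, 2015), online gradient descent (Chatziafratis et al., 2019) and reflected fluid models (Gamarnik and Katz, 2010). We follow this idea while controlling the amplitude of the answer, which turns hardness into a bound on the order of numerical integration.

## 2 THE PROBLEM WITH THE FLOW

### 2.1 Setting

We take $\gamma(t)=1/(1+t)$ and $t\in[0,1]$. The choice $\gamma(t)=c/(c+t)$ traces the same curve after a smooth change of time. A solution is an absolutely continuous curve with $x(0)\in\mathcal D$ that satisfies (FWFlow) almost everywhere. Norms are Euclidean unless marked, and $D=\operatorname{diam}\mathcal D$.

Our lower bounds use the compressed sensing problem

$$
\min_{\|\xi\|_1\le1}\ \tfrac12\|A\xi-y\|^2,\qquad \xi(0)=0 .
$$

Call $(A,y)$ a *normalized instance* if $y$ and all columns of $A$ have norm at most one. By its flow we mean the residual $x=A\xi-y$. This solves (FWFlow) for

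$$
f(x)=\tfrac12\|x\|^2,\qquad \mathcal D=\{A\xi-y:\|\xi\|_1\le1\},\qquad x(0)=-y.
$$

In the variable $X=(1+t)x$, it reads

$$
\dot X\in\operatorname*{argmin}_{s\in\mathcal D}\langle X,s\rangle. \tag{1}
$$

Two solutions of (1) satisfy $\langle X-X',\dot X-\dot X'\rangle\le0$, so the flow is unique.

### 2.2 Two different rates

Fix a spacing $\Delta$ and an integer $W\ge2$, and put $h=W\Delta\le1$. On the window $[t,t+h]$, let

$$
\delta_i=x(t+(i+1)\Delta)-x(t+i\Delta),\qquad \bar\delta=x(t+h)-x(t).
$$

The *zig-zag energy* is

$$
Z_{\Delta,W}=\int_0^{1-h}E(t)\,dt,\qquad E(t)=\frac1W\sum_{i=0}^{W-1}\operatorname{dist}(\delta_i,\mathbb R\bar\delta).
$$

This is the statistic of Chen and Sun, except that we use all $W$ increments and integrate over all window positions.

For fixed $W$, two rates suggest themselves. An Euler path that turns by a constant angle at every step has energy of order $\Delta$. A curve with Lipschitz velocity, such as the LMO-averaged flow of Chen and Sun, has energy $O(\Delta^2)$. The worst case for (FWFlow) lies halfway between them.

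## 3 ZIG-ZAG ENERGY OF THE FLOW

### 3.1 Upper bound

**Theorem 3.1 (Energy upper bound).** *Suppose that on $\mathcal D$ the Hessian of $f$ is $M$-Lipschitz and satisfies $\mu I\preceq\nabla^2f\preceq LI$, with $\mu>0$. Put $K=(9L+2MD)D^2/\mu$. Every solution of (FWFlow) satisfies*

$$
Z_{\Delta,W}\le\sqrt{KW}\,\Delta^{3/2}.
$$

Appendix A proves this. The bound depends on $\mathcal D$ only through its diameter.

### 3.2 Lower bound

Below, $\kappa>0$ denotes an absolute constant.

**Theorem 3.2 (Energy lower bound).** *For every $n\ge2$ there is a normalized instance with $2n+1$ columns whose flow satisfies*

$$
Z_{\Delta,W}\ge\kappa\sqrt W\Delta^{3/2}\qquad\text{if }2^{-n-2}<W\Delta\le2^{-n-1}.
$$

*The same flow satisfies*

$$
Z_{\Delta,W}\ge\frac{\kappa\sqrt W\Delta^{3/2}}{\log_2(1/(W\Delta))}\qquad\text{if }2^{-n-2}<W\Delta\le\tfrac18.
$$

Thus Theorem 3.1 is sharp in both $\Delta$ and $W$, and one small problem exhibits the exponent over an exponentially wide range of spacings. Appendix B constructs the instance, and Appendix C proves the bounds.

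**Idea of the construction.** One coordinate advances steadily. Each further coordinate folds the preceding one, so coordinate $j$ reverses direction about $2^j$ times. A constant force holds each fold in place and acts back on earlier coordinates. If coordinate $j$ moves at speed about $r_j$, the force reaching the first coordinate is $O(\sum_j2^jr_j^2)$. We can therefore afford $r_n\asymp2^{-n/2}$. Motion at that speed for time $2^{-n}$ has amplitude $2^{-3n/2}$.

The size of the instance is optimal up to a constant factor.

**Proposition 3.3.** *The flow of a normalized instance with $k$ columns consists of at most $3^k$ line segments, and $Z_{\Delta,W}\le2\cdot3^kW\Delta^2$.*

Appendix A also proves this proposition. It shows that energy of order $\sqrt W\Delta^{3/2}$ requires $k=\Omega(\log(1/(W\Delta)))$.

## 4 HIGHER ORDER DISCRETIZATION

### 4.1 Approximating the trajectory

A Runge-Kutta or multistep scheme with polynomial interpolation produces a piecewise polynomial curve. The next theorem determines how accurate any such curve can be.

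**Theorem 4.1 (Best approximation).**

1. *Under the assumptions of Theorem 3.1, for every $N\ge3$ some piecewise linear interpolant of $x$ with at most $N$ pieces has uniform error at most $6\sqrt K\,N^{-3/2}$.*
2. *Let $x$ be the flow in Theorem 3.2. Any curve with $N$ polynomial pieces of degree at most $\rho$, where $(\rho+1)N\le2^n$, has uniform error at least $\kappa\,2^{-3n/2}$. The breakpoints may be arbitrary.*

The two parts are proved in Appendices A and C. Taking the smallest admissible $n$ gives the rate $\Theta(N^{-3/2})$ for every fixed $\rho\ge1$.

### 4.2 Computing the endpoint

A scheme might skip the small oscillations and still find $x(1)$ accurately. However, the oscillations can enumerate truth assignments and record the outcome in $x(1)$.

**Theorem 4.2 (Endpoint hardness).** *From a CNF formula with $n\ge2$ variables and $m\ge1$ nonempty clauses, one can construct in polynomial time a rational normalized instance with a distinguished coordinate $x_{\rm out}$ such that*

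$$
x_{\rm out}(1)=0\ \text{ if the formula is unsatisfiable},\qquad
x_{\rm out}(1)\ge\frac{\kappa\,2^{-3n/2}}m\ \text{ otherwise}.
$$

Appendix C contains the proof.

Let $S$ be the bit length of a rational normalized instance. Say that a scheme has *uniform order* $q$ if, given the instance and $N$, it runs in time $N\operatorname{poly}(S,\log N)$ and returns a point within $\operatorname{poly}(S)N^{-q}$ of $x(1)$. Some restriction on the error constant is needed, since each fixed instance has only finitely many corners.

SETH (Impagliazzo and Paturi, 2001) implies that for no $\eta>0$ can CNF satisfiability be decided in time $2^{(1-\eta)n}\operatorname{poly}(n,m)$.

**Corollary 4.3 (Order barrier).** *Under SETH, no algorithm computes $x(1)$ to accuracy $\varepsilon$ on all rational normalized instances in time $\operatorname{poly}(S)\varepsilon^{-\beta}$ with $\beta<2/3$. Hence no scheme has uniform order $q>3/2$.*

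*Proof.* Apply such an algorithm to Theorem 4.2 with a rational $\varepsilon$ between one quarter and one third of $\kappa2^{-3n/2}/m$. It decides satisfiability in time $2^{3\beta n/2}\operatorname{poly}(n,m)$. A scheme of uniform order $q$ gives such an algorithm for every $\beta>1/q$. ∎

Implicit Euler applied to (1) has error $O(D/N)$ (Nochetto et al., 2000), and each of its steps is a convex quadratic program. Under SETH, the best uniform order therefore lies in $[1,3/2]$. We do not determine it within this interval: the interpolant in Theorem 4.1 uses exact points of the flow.

## 5 CONCLUSION

Removing all discretization error lowers the worst-case zig-zag energy from order $\Delta$ to order $\Delta^{3/2}$. The remainder belongs to the flow, and it occurs for a perfectly conditioned objective over a polytope with logarithmically many vertices. It fixes the best rate of piecewise polynomial approximation and, under SETH, excludes uniformly second-order schemes. These are worst-case statements, consistent with the improvements that Chen and Sun observe on data.

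**The role of averaging.** The results separate the two remedies proposed by Chen and Sun. A Runge-Kutta scheme approximates the original flow and inherits these limits. LMO averaging changes the flow to one with Lipschitz velocity, and its $O(\Delta^2)$ energy is better in the worst case than exact integration of (FWFlow).

## A UPPER BOUND PROOFS

The appendices use one external result (Brézis, 1973, Theorem 3.1). If $\Phi$ is a finite convex function on Euclidean space, then $\dot X\in-\partial\Phi(X)$ has a unique Lipschitz solution from each starting point. Its right derivative is the element of least norm in $-\partial\Phi(X)$, and this norm is nonincreasing in time.

### A.1 Variation of the velocity

**Lemma A.1.** *Let $g$ be Lipschitz, and let $s$ be measurable with $s(t)\in\operatorname{argmin}_{\mathcal D}\langle g(t),\cdot\rangle$ almost everywhere. For almost every $t$ and all $b>t$,*

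$$
\int_t^b\langle\dot g(u),s(u)-s(t)\rangle\,du\le0.
$$

*Proof.* The function $\psi(u)=\min_{\mathcal D}\langle g(u),\cdot\rangle$ is Lipschitz. It satisfies $\psi(u)\le\langle g(u),s(t)\rangle$, with equality at $u=t$. Hence $\dot\psi=\langle\dot g,s\rangle$ almost everywhere, and the integral equals $\psi(b)-\langle g(b),s(t)\rangle\le0$. ∎

**Lemma A.2.** *For $0<h\le1$, let $\Omega_h=\{(t,u):0\le t<u\le\min(1,t+h)\}$. Under the assumptions of Theorem 3.1,*

$$
\iint_{\Omega_h}\|\dot x(u)-\dot x(t)\|^2\,du\,dt\le Kh^2.
$$

*Proof.* Put $d=s-x$, $B=\gamma\nabla^2f(x)$ and $e=\langle Bd,d\rangle$. Then $\|d\|\le D$, $\frac\mu2I\preceq B\preceq LI$ and $0\le e\le LD^2$. Moreover, $B$ is $(L+MD)$-Lipschitz in time.

Apply Lemma A.1 to $g=\nabla f(x)$, for which $\dot g=Bd$, with $b=\min(1,t+h)$. Since $\|x(u)-x(t)\|\le D(u-t)$,

$$
2\int_t^b\langle B(u)d(u),d(u)-d(t)\rangle\,du\le LD^2h^2.
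$$

Writing $\|v\|_B^2=\langle Bv,v\rangle$, we have

$$
\begin{aligned}
2\langle B(u)d(u),d(u)-d(t)\rangle
&=\|d(u)-d(t)\|_{B(u)}^2+e(u)-\|d(t)\|_{B(u)}^2\\
&\ge\tfrac\mu2\|d(u)-d(t)\|^2+e(u)-e(t)-(L+MD)D^2(u-t).
\end{aligned}
$$

After integration in $t$, the terms involving $e$ almost cancel:

$$
\iint_{\Omega_h}(e(t)-e(u))=\int_0^1e(t)\big(\min(h,1-t)-\min(h,t)\big)\,dt\le\tfrac12LD^2h^2.
$$

Therefore

$$
\iint_{\Omega_h}\|d(u)-d(t)\|^2\le(4L+MD)D^2h^2/\mu.
$$

Finally, $\|\dot x(u)-\dot x(t)\|^2\le2\|d(u)-d(t)\|^2+2D^2(u-t)^2$. The last term integrates to at most $D^2h^2\le LD^2h^2/\mu$. ∎

### A.2 Energy and interpolation

For an interval $I$, let $v_I$ be the mean of $\dot x$ on $I$, and define

$$
J(I)=\iint_{t<u,\ t,u\in I}\|\dot x(u)-\dot x(t)\|^2=|I|\int_I\|\dot x-v_I\|^2.
$$

By Cauchy-Schwarz,

$$
\int_I\|\dot x-v_I\|\le\sqrt{J(I)}. \tag{2}
$$

*Proof of Theorem 3.1.* For $I=[t,t+h]$, inequality (2) gives

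$$
WE(t)\le\sum_i\|\delta_i-\bar\delta/W\|\le\sqrt{J(I)}.
$$

A given pair of times lies in $I$ for a set of starts $t$ of measure at most $h$. Thus Lemma A.2 gives $\int_0^{1-h}J([t,t+h])\,dt\le Kh^3$. By Cauchy-Schwarz, $Z_{\Delta,W}\le\sqrt{Kh^3}/W$. ∎

*Proof of Theorem 4.1, part 1.* Put $h=3/N$. Partition $[0,1]$ from left to right into intervals with $J(I)=Kh^3$, allowing a smaller value on the last interval.

By Lemma A.2, at most $N/3$ of the intervals before the last have length at most $h$. At most $N/3$ intervals are longer than $h$. The total is at most $2N/3+1\le N$. By (2), linear interpolation on each interval has error at most $\sqrt{27K}\,N^{-3/2}$. ∎

*Proof of Proposition 3.3.* Equation (1) is the gradient flow of $X\mapsto\max_{s\in\mathcal D}\langle-X,s\rangle$. Its velocity is the point of least norm in a face of $\mathcal D$, and there are at most $3^k$ nonempty faces. Since its speed is nonincreasing, time splits into at most $3^k$ intervals of constant speed.

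On each interval, apply Lemma A.1 with $g=X$ and $s=\dot X$. The integrand is $\frac12\|s(u)-s(t)\|^2$, so $s$ is constant and $x$ moves along a line.

Consequently $E(t)=0$ unless the window contains a breakpoint. Such starts have measure at most $3^kh$, and always $E(t)\le D\Delta\le2\Delta$. ∎

## B THE FOLDING CONSTRUCTION

We first build a convex gradient flow, and then realize it as (1).

### B.1 Coordinates and forces

There are two driving coordinates, $\zeta$ and $z_0$. The other coordinates $z_i$ are called *gates*. Each gate has a *target* $g_i$, which is a maximum of finitely many linear forms $\ell$ in earlier coordinates. We say that a gate *reads* the coordinates occurring in those forms.

Each coordinate also has a scale. The Euclidean state $X$ has entries $R\zeta$ and $r_iz_i$, where $R\ge12$ is an absolute constant chosen below.

| Coordinate | Target | Scale |
|---|---|---|
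| $\zeta$ | none | $R$ |
| $z_0$ | none | $r_0=12$ |
| $z_j$, $1\le j<n$ | $\lvert z_{j-1}\rvert-2^{-j}\zeta$ | $r_j=2^{-\lceil j/2\rceil}/j$ |
| $z_n$ | $\lvert z_{n-1}\rvert-2^{-n}\zeta$ | $r_n=2^{-\lceil n/2\rceil}$ |
| $z_C$, for each clause $C$ | maximum of the literals of $C$ | $\bar r=r_n/(8m)$ |
| $z_{\rm and}$ | $\max_C(-z_C)$ | $\bar r$ |
| $z_{\rm out}$ | $-z_{\rm and}$ | $\bar r$ |

Boolean variable $j$ is represented by $z_{j-1}$, and its negation by $-z_{j-1}$. The last three rows are used only for Theorem 4.2 and are omitted otherwise.

Define the force on each gate in reverse order by

$$
F_i=4r_i^2+2\sum_{k\text{ reads }i}F_k. \tag{3}
$$

Define a vector $p$, and a vector $a_{i\ell}$ for each form $\ell$ of each gate $i$, by

$$
\langle p,X\rangle=432z_0-\sum_{\text{gates }i\ne{\rm out}}F_iz_i,\qquad
\langle a_{i\ell},X\rangle=2F_i(z_i-\ell).
$$

Let $\alpha_i=\max_\ell\|a_{i\ell}\|_1$ and $\alpha=\sum_i\alpha_i$.

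**Lemma B.1.** *We have $2\sum_CF_C\le2^{-n}$, and $F_j\le13\cdot2^{-j}$ for $1\le j\le n$. Also $\|p\|+\alpha\le C_0$ for an absolute constant $C_0$ independent of $R$.*

*Proof.* Equation (3) gives $F_{\rm out}=4\bar r^2$, $F_{\rm and}=12\bar r^2$ and $F_C=28\bar r^2$. Hence $2\sum_CF_C=56m\bar r^2\le2^{-n}$.

Next, $F_n=4r_n^2$, and $F_j\le4r_j^2+2F_{j+1}+2^{-n}$ for $j<n$. Therefore

$$
2^jF_j\le\sum_{l=j}^n\big(4\cdot2^lr_l^2+2^{l-n}\big)\le4(\pi^2/6+1)+2<13.
$$

For $1\le j\le n$ we have $1/r_j\le j2^{(j+1)/2}$, so

$$
\alpha_j=2F_j\big(r_j^{-1}+r_{j-1}^{-1}+2^{-j}/R\big)=O(j2^{-j/2}).
$$

Each of the remaining $m+2$ gates has

$$
\alpha_i\le56\bar r^2\big(2/\bar r+n2^{(n+1)/2}\big)=O(1/m).
$$

Thus $\alpha=O(1)$. Finally, $\|p\|\le36+\sum_iF_i/r_i\le36+\alpha/2$. ∎

Fix an integer $R\ge\max(12,3C_0)$.

### B.2 Exact tracking

Start from $\zeta=1$ and $z_0=-1$. Initialize the gates successively at their targets, except that $z_{\rm out}(0)=\max(0,g_{\rm out}(0))$. All these values lie in $[-1,1]$, so $R\le\|X(0)\|\le R+O(1)$.

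Let $X(t)$ be the gradient flow of the convex function

$$
\Phi(X)=-\langle p,X\rangle+\sum_i2F_i\max(0,g_i-z_i).
$$

By the subdifferential rules for sums and maxima, at almost every time

$$
\dot X=p+\sum_{i,\ell}\nu_{i\ell}a_{i\ell},\qquad
\nu_{i\ell}\ge0,\qquad \nu_i:=\sum_\ell\nu_{i\ell}\le1. \tag{4}
$$

Here $\nu_i=1$ if $z_i<g_i$, and $\nu_{i\ell}>0$ only if $\ell=g_i\ge z_i$.

**Lemma B.2.** *On $[0,1]$ the following hold.*

1. *$2.9\le\dot z_0\le3.1$ and $0\le\dot\zeta\le0.1$ almost everywhere.*
2. *$z_i=g_i$ for every gate other than the output.*
3. *$z_{\rm out}$ is nondecreasing and $z_{\rm out}\ge g_{\rm out}$. If $g_{\rm out}\le0$ throughout, then $z_{\rm out}\equiv0$.*

*Proof.* Equation (4) and Lemma B.1 give

$$
|144\dot z_0-432|\le2F_1+2^{-n}\le14,\qquad
0\le R^2\dot\zeta\le\sum_{j=1}^n2F_j2^{-j}\le9.
$$

This proves part 1.

All coefficients of the forms $\ell$ have absolute value at most one. For a gate $i\ne{\rm out}$, equations (3) and (4) therefore give

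$$
\big|r_i^2\dot z_i-(2\nu_i-1)F_i\big|\le2\sum_{k\text{ reads }i}F_k=F_i-4r_i^2.
$$

Hence $\dot z_i\ge4$ when $z_i<g_i$, and $\dot z_i\le-4$ when $z_i>g_i$. If $g_i$ is $4$-Lipschitz in time, then $|z_i-g_i|$ cannot increase, so it remains zero.

We verify this Lipschitz condition in gate order. Once the preceding gates track their targets, $g_j$ has Lipschitz constant at most $3.1+0.1\sum_{l=1}^j2^{-l}\le3.2$ for $j\le n$. The later targets are maxima of signed earlier coordinates and inherit this bound. This proves part 2.

Finally, $\dot z_{\rm out}=8\nu_{\rm out}\ge0$. This derivative equals $8$ below the target and $0$ above it. Since the target is $3.2$-Lipschitz, part 3 follows. ∎

### B.3 Realization as a Frank-Wolfe flow

Let

$$
\mathcal V=\{p\}\cup\{p+(\alpha/\alpha_i)a_{i\ell}\}_{i,\ell}.
$$

Take $y=-X(0)$, and let $A$ have columns $v-X(0)$ for $v\in\mathcal V$. Then

$$
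\mathcal D=\operatorname{conv}\big(\mathcal V\cup(2X(0)-\mathcal V)\big).
$$

**Lemma B.3.** *The flow of $(A,y)$ on $[0,1]$ is $x(t)=X(t)/(1+t)$.*

*Proof.* By Lemma B.2, $\langle a_{i\ell},X\rangle\ge0$, with equality whenever $\nu_{i\ell}>0$.

In (4), give weight $\nu_{i\ell}\alpha_i/\alpha$ to the point $p+(\alpha/\alpha_i)a_{i\ell}$. These weights sum to at most one, and we give the remainder to $p$. This expresses $\dot X$ as a convex combination of minimizers of $\langle X,\cdot\rangle$ over $\mathcal V$, with minimum value $\langle X,p\rangle$.

Every $v\in\mathcal V$ has norm at most $C_0$, so $\|X-X(0)\|\le C_0$. Writing $b=\|X(0)\|\ge3C_0$, we obtain

$$
\langle X,2X(0)-v-p\rangle\ge2b^2-4C_0b-2C_0^2>0.
$$

Thus the reflected points have larger values, and $X$ solves (1). ∎

The columns of $A$ and the vector $y$ have bounded norms. Dividing them by an absolute integer constant normalizes the instance and divides the flow by the same constant. We absorb this factor into $\kappa$.

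The data are rational and computable in polynomial time. Without the formula gates, $A$ has $2n+1$ columns.

## C LOWER BOUND PROOFS

### C.1 The triangular waves

Put $\varphi=z_0/\zeta$ and $\omega=\zeta/(1+t)$. Lemma B.2 gives

$$
2\le\dot\varphi\le4,\qquad \tfrac12\le\omega\le1,\qquad |\dot\omega|\le1.
$$

Since $\varphi(0)=-1$, the phase $\varphi$ traverses $[-1,1]$ by time one.

Define $T_0(\varphi)=\varphi$ and $T_j=|T_{j-1}|-2^{-j}$. By exact tracking, the coordinate of $x$ corresponding to $z_j$ is

$$
x_j(t)=r_j\,\omega(t)\,T_j(\varphi(t)),\qquad 0\le j\le n. \tag{5}
$$

By induction, $T_j$ has $2^j$ linear legs on $[-1,1]$. They have length $2^{1-j}$, have alternating slopes $\pm1$, and run between $-2^{-j}$ and $2^{-j}$. Traversing each leg takes time at least $2^{-j-1}$.

For $j\ge2$, differentiating (5) shows that on each leg $\dot x_j$ has the sign of $T_j'$, and

$$
r_j/2\le|\dot x_j|\le5r_j. \tag{6}
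$$

Also, $x_0=12z_0/(1+t)$ and $|z_0|/(1+t)\le1.05$ give

$$
6\le\dot x_0\le60. \tag{7}
$$

### C.2 Energy

*Proof of Theorem 3.2.* Choose $j\in\{2,\dots,n\}$ with $2^{-j-2}<h\le2^{-j-1}$. Let $\tau$ be one of the $2^j-1$ times at which two legs of $T_j$ meet. Both legs last at least $h$.

Consider a window start $t$ such that $t'=t+\lfloor W/2\rfloor\Delta$ lies within $h/100$ of $\tau$. The window is contained in the two adjacent legs. Put

$$
a=x(t')-x(t),\qquad b=x(t+h)-x(t').
$$

Both increments span at least $h/3$ units of time. By (7), $a_0,b_0\ge2h$. By (6), $a_j$ and $b_j$ have opposite signs and magnitudes at least

$$
r_j\Big[\tfrac12\big(\tfrac h3-\tfrac h{100}\big)-\tfrac{5h}{100}\Big]\ge\frac{r_jh}{10}.
$$

Use the triangle inequality, and then project onto coordinates $0$ and $j$. The projection of $\bar\delta=a+b$ has norm at most $65h$, so

$$
WE(t)\ge\operatorname{dist}(a,\mathbb R\bar\delta)\ge\frac{|a_0b_j-a_jb_0|}{65h}\ge\frac{r_jh}{200}.
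$$

The admissible starts have total measure $(2^j-1)h/50\ge1/300$. Hence $Z_{\Delta,W}\ge r_j\Delta/60000$.

Finally, $r_j\ge\sqrt h/j\ge\sqrt h/\log_2(1/h)$, and $r_j\ge\sqrt h$ when $j=n$. These give the two bounds. ∎

### C.3 Approximation

*Proof of Theorem 4.1, part 2.* By (5), at the $2^n+1$ endpoints of the legs of $T_n$, the coordinate $x_n$ alternates in sign and has magnitude at least $r_n2^{-n-1}\ge2^{-3n/2}/3$.

An approximation with smaller error must have the same signs at those times. Since $(\rho+1)N\le2^n$, one of its pieces contains $\rho+2$ consecutive such times. A polynomial of degree at most $\rho$ cannot alternate in sign at that many points. ∎

### C.4 Satisfiability

*Proof of Theorem 4.2.* By Lemma B.2,

$$
g_{\rm out}=\min_C\ \max_{\text{literals of }C}(\pm z_{j-1}).
$$

If this is ever positive, the signs of $z_0,\dots,z_{n-1}$ give a satisfying assignment, with zero coordinates assigned arbitrarily. For an unsatisfiable formula, therefore, $g_{\rm out}\le0$ throughout, and $x_{\rm out}(1)=0$.

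Now let $\sigma_1,\dots,\sigma_n\in\{-1,1\}$ be a satisfying assignment. Define $b_n=0$ and

$$
b_{j-1}=\sigma_j(b_j+2^{-j}),\qquad j=n,\dots,1.
$$

Backward induction gives $|b_j|\le2^{-j}-2^{-n}$. It follows that

$$
b_0\in[-1,1],\qquad T_j(b_0)=b_j,\qquad \sigma_jb_{j-1}\ge2^{-n}.
$$

At the time when $\varphi=b_0$, every clause thus has a literal of value at least $2^{-n}\zeta\ge2^{-n}$. Part 3 of Lemma B.2 gives $z_{\rm out}(1)\ge2^{-n}$. Therefore

$$
x_{\rm out}(1)=\frac{\bar r\,z_{\rm out}(1)}2\ge\frac{2^{-3n/2}}{23m},
$$

which is the claimed bound after normalization. ∎
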